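# The Rescheduling Cost of One-Way Communication in Distributed Charging Control of Electric Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ma, Gupta and Topcu showed that electric vehicles (EVs) can learn a valley-filling profile, with regret $O(\sqrt K)$ over $K$ days, when the distribution company publishes only past total loads. We determine how much day-to-day rescheduling any such one-way scheme must impose on the average customer. Fix the number $T\ge2$ of time slots. Take the worst case over fleets of all sizes and over bounded base loads that may react to past prices. Let the normalized regret target $r$ lie between a constant times $\log^2K$ and $K$. For protocols that use shared randomness and succeed with probability $0.99$, the least possible rescheduling is $\Theta((K/r)^{1/4})$. For deterministic protocols it is $\Theta((K/r)^{1/2})$, even if the base load does not react. One initial report from each customer lowers it to $O(1+\log(K/r))$. The constants depend on $T$ but not on the fleet.

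**Index Terms**—Charging control, electric vehicles, lower bounds, one-way communication, online learning, regret minimization, switching cost

## I. Introduction

The charging of electric vehicles (EVs) can be shifted in time, which makes it a natural resource for filling the overnight valley in demand. Negotiation protocols such as [2] compute a valley-filling schedule through repeated exchanges between a distribution company and its customers. Ma, Gupta and Topcu [1] removed the need for these exchanges. In their scheme the company publishes each day's total load as a price, and every customer responds with a mirror descent step. The company's regret after $K$ days is $O(\sqrt K)$.

Such a scheme asks customers to keep revising their schedules. The analysis in [1] covers price-sensitive customers, who revise without limit, and inelastic customers, who never revise. We study the range in between: how far can the regret be reduced if the average customer tolerates a given amount of rescheduling?

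Inelastic customers make this question hard. If most customers are flexible, each needs to move only a little. If few are flexible, those few must move a great deal. A customer who sees only the total load does not know which case she is in. The fleet can find out by moving and watching the price, but this is itself rescheduling.

We obtain two results, for a fixed number of slots and a bounded base load. First, we prove lower bounds for large fleets. Regret $r$ and rescheduling $m$ must satisfy $rm^4=\Omega(K)$ for every randomized one-way protocol that succeeds with probability $0.99$ against base loads reacting to past prices. For deterministic protocols, $rm^2=\Omega(K)$ even without such reaction. Second, we match both bounds up to constant factors for all targets $r$ from order $\log^2K$ up to $K$. In particular, a rescheduling budget of order $\log K$ allows regret $O(\log^2K)$ if the customers report once, but forces regret $\Omega(K/\log^4K)$ if they never do.

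Movement constraints have been studied for a single learner. With strongly convex losses of known curvature, logarithmic regret and logarithmic movement are compatible [3]. Limits on the number of switches are treated in [4]. Garber [5] obtains logarithmic regret for a strongly convex function of a linear map through Hoffman's bound, with a step size that depends on the map.

The closest work is by Simchowitz [6, Sec. 2.5]. For quadratic losses with a small known gain, he shows that logarithmic regret needs movement of order $\sqrt{K/\log K}$, and he attains the trade-off up to logarithmic factors with online Newton step. Our Lemma A.1 uses this small-gain mechanism, and our deterministic lower bound transfers it to fleets. Here, however, the gain is the unknown share of flexible customers, and movement is weighted by that share. With a known gain the polynomial obstruction disappears (Theorem 4.3(c)). The randomized exponent $1/4$ reflects the cost of learning the gain. To our knowledge, this exponent and the matching one-way protocols are new.

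Section II sets up the model. Section III states the lower bounds, and Section IV gives the protocols. Section V evaluates the trade-off in some cases, and Section VI lists open questions. The proofs are in the appendices.

## II. Problem Formulation

There are $N$ customers, $T\ge2$ slots per day, and $K\ge3$ days. As in [1], customer $i$ has a private nonempty set of feasible profiles

$$\mathcal F_i=\Big\{x\in\mathbb R^T:\ x_i^{\rm low}\le x\le x_i^{\rm up},\ \sum_t x(t)=S_i\Big\}.$$

We assume $x_i^{\rm low}\ge0$, $S_i\le1$, and base loads $D^k\in[0,4N]^T$. On day $k$, customer $i$ uses $x_i^k\in\mathcal F_i$. The company then publishes the load per customer,

$$p^k=\frac1N\Big(D^k+\sum_i x_i^k\Big)\in[0,5]^T .$$

Thus $\|p^k\|\le G:=5\sqrt T$, where $\|\cdot\|$ is the Euclidean norm. The *regret* and the *rescheduling* are

$$R=\sum_{k=1}^K\|p^k\|^2-\min_{x_i\in\mathcal F_i}\sum_{k=1}^K\Big\|\frac{D^k+\sum_i x_i}{N}\Big\|^2,\qquad V=\frac1N\sum_{i=1}^N\sum_{k=2}^K\|x_i^k-x_i^{k-1}\|_1 .$$

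The quantity $R$ is the company's static regret in [1], divided by $N^2$.

A *one-way protocol* specifies $x_i^k\in\mathcal F_i$ as a measurable function of $i$, $\mathcal F_i$, the prices $p^1,\dots,p^{k-1}$, and a shared random seed $\omega$. It may depend on $N$, $T$ and $K$. Any tariff or prediction that the company computes from total loads is covered, since the customers can compute it too. The protocol is *deterministic* if it ignores $\omega$. We assume that customers follow the protocol.

A *reactive* base load chooses $D^k$ from the earlier prices and from its own randomness, which is independent of $\omega$. This allows other devices on the feeder to read the published prices. A *fixed* base load is a sequence chosen in advance.

For $r,m\ge1$, a protocol *achieves* $(r,m)$ if

$$\mathbb P(R\le r\ \text{and}\ V\le m)\ge0.99$$

for every fleet $(\mathcal F_1,\dots,\mathcal F_N)$ and every reactive base load. By Markov's inequality, uniform bounds $\mathbb E\max(R,0)\le r$ and $\mathbb EV\le m$ imply that $(200r,200m)$ is achieved.

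Logarithms are natural. The letter $C$ denotes constants that depend only on $T$.

## III. Limits of One-Way Communication

Our main lower bound holds for every one-way protocol.

**Theorem 3.1 (Randomized protocols).** There are absolute constants $c_1,c_2>0$ such that, if a one-way protocol achieves $(r,m)$ and $N\ge c_2m^2$, then

$$r\,m^4\ge c_1K .$$

**Theorem 3.2 (Deterministic protocols).** There are absolute constants $c_3,c_4>0$ with the following property. Let $r,m\ge1$ and $N\ge c_4m$. If a deterministic one-way protocol has $R\le r$ and $V\le m$ for every fleet and every fixed base load, then

$$r\,m^2\ge c_3K .$$

Both proofs use two slots and two kinds of customer. A *flexible* customer may split one unit of charge between the slots in any way. An *inelastic* customer has the single feasible profile $(1/2,1/2)$. The benchmark in $R$ cannot move the inelastic customers either, so the regret is not simply the cost of their inflexibility.

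The exponent four has the following informal explanation. The base load in Theorem 3.1 takes a noisy step against yesterday's price. It thereby absorbs any lasting shift of the EV load, so that only changes are visible. If a share $w$ of the customers swings between the slots $s$ times, the rescheduling is about $ws$ and the information gained is about $w^2s$.

Within a budget $m$, shares below about $1/m$ therefore cannot be told apart. Because the share might be $1/m$, the flexible customers can afford only about $m^2$ swings. If the share is in fact about $1/m^2$, this is too few, and the regret is of order $K/m^4$.

## IV. Online Learning Framework

We now construct protocols that meet these bounds for arbitrary feasible sets and any fixed $T$.

### A. Decomposition into Types

Every customer can be written as a mixture of finitely many public types.

**Proposition 4.1.** There are polytopes $\mathcal Z_1,\dots,\mathcal Z_M$ in the unit simplex of $\mathbb R^T$ and a constant $H\ge1$, all depending only on $T$, such that the following hold.

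(a) Every feasible set has the form $\mathcal F_i=x_i^{\rm low}+\sum_j a_{ij}\mathcal Z_j$, with $a_{ij}\ge0$ and $\sum_ja_{ij}\le1$.

(b) For all $w_j\ge0$ and $y_j,v_j\in\mathcal Z_j$, there are $v_j'\in\mathcal Z_j$ with $\sum_jw_jv_j'=\sum_jw_jv_j$ and

$$\sum_jw_j^2\|y_j-v_j'\|^2\le H^2\Big\|\sum_jw_j(y_j-v_j)\Big\|^2 .$$

All customers will compute the same points $y_j^k\in\mathcal Z_j$ from public data. Customer $i$ then charges according to $x_i^k=x_i^{\rm low}+\sum_ja_{ij}y_j^k$. The *share* of type $j$ is $w_j=\frac1N\sum_ia_{ij}$. The shares sum to at most one, and under one-way communication nobody is told their values.

### B. An Update with Small Movement

Fix a type $\mathcal Z$, an anchor $a\in\mathcal Z$, a horizon $n$, and a step $\eta\in(0,1]$. Let $W_l$ be a sum of $l$ independent uniform signs. For real $s$, put

$$\Lambda=2\sqrt{n\log n},\qquad \psi(s)=\frac\eta2(|s|-\Lambda)_+^2,\qquad U_k(s)=\mathbb E\,\psi(s+W_{n-k}).$$

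Start from $s^0=0\in\mathbb R^T$, number the days of the run from one, and iterate

$$\begin{aligned}
h^k(t)&=a(t)+\tfrac12\big[U_k(s^{k-1}(t)+1)-U_k(s^{k-1}(t)-1)\big],\\
z^k&=\operatorname*{argmin}_{z\in\mathcal Z}\|z-h^k\|,\\
s^k&=s^{k-1}-g^k,\qquad g^k=\frac{p^k}{2G}+\frac{h^k-z^k}{2\|h^k-z^k\|}.
\end{aligned}\tag{1}$$

The last fraction is zero when $h^k=z^k$. The update is deterministic. It combines a random-walk potential [7], [8] with the reduction from constrained to unconstrained learning in [9]. Related comparator-dependent bounds with movement costs appear in [10].

**Proposition 4.2.** Let $C_0=4GT$. For every price sequence, the update (1) satisfies $\|z^{k+1}-z^k\|\le\sqrt T\,\eta$. Moreover, for all $n'\le n$ and $v\in\mathcal Z$,

$$\sum_{k=1}^{n'}\langle p^k,z^k-v\rangle\le C_0\Big(1+\|v-a\|\sqrt{n\log n}+\frac{\|v-a\|^2}{\eta}\Big).$$

### C. The Charging Protocol

Given a target $r$, divide the days into epochs $\ell=0,1,\dots,L$ of lengths $n_\ell=2^\ell\lceil r\rceil$, cutting the last epoch off at day $K$. Each epoch is anchored at the average of the previous one, a device used for strongly convex losses in [11]; see also [9].

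Each type keeps a lower estimate $\underline w_j$ of its share. In epoch $\ell$ it uses the step given by

$$\frac1\eta=\epsilon\,n_\ell\,\underline w_j+\sqrt{n_\ell\rho_\ell},\qquad \rho_\ell=1+r\sqrt{\frac{n_\ell}K},\qquad \epsilon=\frac1{24C_0H^2}.\tag{2}$$

To estimate its share, a type rounds its profile to a random vertex and correlates the rounding error with the price. This test has parameters

$$\mu=(K/r)^{1/4},\qquad \theta=60G\sqrt M,\qquad \beta(I)=\theta\min\big\{\mu,\sqrt{(1+I)\log K}\big\}.$$

**Algorithm 1** (run by every customer for every type $j$)

1. Set $\underline w_j=Y_j=I_j=0$. During epoch $0$, keep $y_j^k$ at a fixed point of $\mathcal Z_j$. The test begins on the first day of epoch $1$.
2. At the start of epoch $\ell\ge1$, let $\bar y_j$ be the mean of $y_j^k$ over epoch $\ell-1$. Start (1) on $\mathcal Z_j$ with anchor $\bar y_j$, horizon $n_\ell$ and step (2). Call its output $z_j^k$.
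3. While the test runs, let $y_j^k$ be a random vertex of $\mathcal Z_j$ with mean $z_j^k$. Use fresh shared randomness for each day and type. After the test, let $y_j^k=z_j^k$. Write $\zeta_j^k=y_j^k-z_j^k$.
4. After each test day, add $\langle p^k,\zeta_j^k\rangle$ to $Y_j$ and $\|\zeta_j^k\|^2$ to $I_j$.
   - If $Y_j\ge2\beta(I_j)$, the type is *detected*. End the test, set $\underline w_j=\beta(I_j)/I_j$, and restart (1) with the same anchor and horizon and the new step.
   - Otherwise, if $I_j\ge\mu^2$, end the test and keep $\underline w_j=0$.

Two variants omit the tests. The *deterministic variant* keeps $\underline w_j=0$. In the *informed variant*, which is not one-way, the customers report their coefficients $a_{ij}$ before day one. The company publishes the shares, and everyone sets $\underline w_j=w_j$.

**Theorem 4.3.** Let $\log^2K\le r\le K$. For every $N$, every fleet and every reactive base load:

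(a) Algorithm 1 has $R\le Cr$ and $V\le C(K/r)^{1/4}$ with probability at least $0.99$.

(b) The deterministic variant has $R\le Cr$ and $V\le C(K/r)^{1/2}$.

(c) The informed variant has $R\le Cr$ and $V\le C(1+\log(K/r))$.

Let $m_{\rm rand}(r,K)$ be the infimum of the $m\ge1$ such that, for every $N$, some one-way protocol achieves $(r,m)$. Define $m_{\rm det}(r,K)$ in the same way for deterministic protocols. Theorems 3.1 and 3.2, together with Theorem 4.3 applied to $r/C$, give the following.

**Corollary 4.4.** For fixed $T\ge2$ and $C\log^2K\le r\le K$,

$$m_{\rm rand}(r,K)=\Theta\big((K/r)^{1/4}\big),\qquad m_{\rm det}(r,K)=\Theta\big((K/r)^{1/2}\big).$$

## V. Examples

The table gives the worst-case rescheduling for three regret targets, with $T$ fixed and $K$ large.

| Regret target | One-way, deterministic | One-way, randomized | One initial report |
|---|---|---|---|
| $K^{1-\alpha}$, $0<\alpha<1$ | $\Theta(K^{\alpha/2})$ | $\Theta(K^{\alpha/4})$ | $O(\log K)$ |
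| $\sqrt K$ | $\Theta(K^{1/4})$ | $\Theta(K^{1/8})$ | $O(\log K)$ |
| $C\log^2K$ | $\Theta(\sqrt K/\log K)$ | $\Theta(K^{1/4}/\sqrt{\log K})$ | $O(\log K)$ |

The middle row is the regret level of [1]. For a fixed fleet, the algorithm there, without prediction, takes steps of order $K^{-1/2}$. It reschedules an amount of order $\sqrt K$ when the prices alternate. This can be reduced to $K^{1/8}$, and no one-way protocol does better on all fleets and reactive base loads. The first row shows that every polynomial improvement over linear regret requires polynomial rescheduling.

These are statements about growth rates. The constants in the lower bounds are far from optimized, and we do not claim that those in the upper bounds are polynomial in $T$.

## VI. Conclusion

For a fixed number of slots and reactive base loads, we have determined the trade-off between regret and rescheduling under one-way communication, down to regret of order $\log^2K$. One report from each customer reduces the required rescheduling from a power of $K/r$ to its logarithm. Two questions remain open. One is the dependence on $T$. The other is the trade-off for randomized protocols against fixed base loads, which Theorem 3.1 does not cover.

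## Appendix A: Proof of Theorem 3.1

Use the customers of Section III, and set all loads outside the first two slots to zero. In these two slots let $D^k=N(2+b^k/2,\ 2-b^k/2)$ with $|b^k|\le4$. Then $p^k(1)+p^k(2)=5$, so the price is determined by $q^k=p^k(1)-p^k(2)$.

Let $u_i^k\in[-1,1]$ be the value of $x_i^k(1)-x_i^k(2)$ that the protocol prescribes if customer $i$ is flexible. It is a function of $(\omega,q^1,\dots,q^{k-1})$, and this function does not depend on which other customers are flexible. For a set $\mathcal A$ of customers, define

$$w_{\mathcal A}=\frac{|\mathcal A|}N,\qquad u_{\mathcal A}^k=\frac1N\sum_{i\in\mathcal A}u_i^k,\qquad V_{\mathcal A}=\frac1N\sum_{i\in\mathcal A}\sum_{k=2}^K|u_i^k-u_i^{k-1}| .$$

Suppose that exactly the customers in $\mathcal A$ are flexible. Then $q^k=b^k+u_{\mathcal A}^k$ and $V=V_{\mathcal A}$. Since $\|p^k\|^2=(25+(q^k)^2)/2$,

$$\begin{aligned}
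R&=\max_{|v|\le w_{\mathcal A}}\sum_k\Big[q^k(u_{\mathcal A}^k-v)-\tfrac12(u_{\mathcal A}^k-v)^2\Big]\\
&\ge\Gamma_{\mathcal A}:=w_{\mathcal A}\Big|\sum_kq^k\Big|+\sum_kq^ku_{\mathcal A}^k-2w_{\mathcal A}^2K .
\end{aligned}\tag{3}$$

We regard $V_{\mathcal A}$ and $\Gamma_{\mathcal A}$ as functions of $(\omega,q)$.

**A reference law.** Let $\nu$ be a positive integer with $\nu^2\le K$. Split the days into $\nu^2$ consecutive blocks, each of length at most $2K/\nu^2$. Let $\sigma^k$ be a uniform sign that is constant on each block and independent across blocks. Let the $\xi^k$ be independent with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Take $\omega$, $\sigma$ and $\xi$ independent. Denote by $\mathbb P_0$ the law of $(\omega,q)$ when $q^k=\sigma^k+\xi^k$.

**Lemma A.1.** Suppose that $N\ge78\nu$, $w_{\mathcal A}\nu\ge7800m$, and $\mathbb P_0(V_{\mathcal A}\le m)\ge0.98$. Then some $\mathcal B\subseteq\mathcal A$ satisfies

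$$\mathbb P_0\Big(V_{\mathcal B}\le m,\ \Gamma_{\mathcal B}\ge\frac K{(78\nu)^2}\Big)>0.03 .$$

*Proof.* Consider the subsets of $\mathcal A$ of size $\lfloor N/(78\nu)\rfloor\le|\mathcal A|$. Their common share $w$ lies in $[1/(156\nu),1/(78\nu)]$. Rescheduling is additive over customers, so by averaging one such subset $\mathcal B$ has

$$\mathbb E_0\big[V_{\mathcal B}\mathbf 1\{V_{\mathcal A}\le m\}\big]\le\frac{wm}{w_{\mathcal A}}\le\frac{w\nu}{7800}.$$

Markov's inequality and $V_{\mathcal B}\le V_{\mathcal A}$ give

$$\mathbb P_0\big(V_{\mathcal B}\le m,\ V_{\mathcal B}\le w\nu/78\big)\ge0.97 .\tag{4}$$

Let $Z=\sum_kq^k$ and $\varsigma^2=\mathbb E_0Z^2$. The sum of the squared block lengths is at least $K^2/\nu^2$, so $\varsigma\ge K/\nu$. Direct integration gives

$$\mathbb E\xi^2=\tfrac13-\tfrac2{\pi^2}>0.13,\qquad \mathbb E\xi^4=\tfrac15-\tfrac4{\pi^2}+\tfrac{24}{\pi^4}<0.05 .$$

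Thus $Z$ is a sum of independent symmetric variables, each with fourth moment at most three times its squared variance. Hence $\mathbb E_0Z^4\le3\varsigma^4$, and Hölder's inequality gives $\mathbb E_0|Z|\ge\varsigma/\sqrt3$.

Let $k'$ be the first day of the block containing $k$, and put

$$Z'=\frac1w\sum_k\big(\sigma^ku_{\mathcal B}^{k'}+\xi^ku_{\mathcal B}^k\big).$$

Reveal each block's sign and then its variables $\xi^k$ in order. Every coefficient in $Z'$ is known before the variable it multiplies is revealed, and $|u_{\mathcal B}^k|\le w$. Therefore $\mathbb E_0Z'=0$ and $\mathbb E_0Z'^2\le\varsigma^2$. The bound on the block lengths also gives

$$\sum_kq^ku_{\mathcal B}^k\ge wZ'-\frac{2K}{\nu^2}V_{\mathcal B}.$$

The variable $X=|Z|+Z'$ has $\mathbb E_0X\ge\varsigma/\sqrt3$ and $\mathbb E_0X^2\le4\varsigma^2$. By Cauchy–Schwarz,

$$\frac\varsigma{\sqrt3}\le\frac\varsigma{13}+2\varsigma\sqrt{\mathbb P_0(X\ge\varsigma/13)} .$$

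Since $1/\sqrt3-1/13>1/2$, we get $\mathbb P_0(X\ge\varsigma/13)>1/16$. This event and the event in (4) occur together with probability greater than $0.03$. When they do,

$$\Gamma_{\mathcal B}\ge\frac{wK}\nu\Big(\frac1{13}-\frac{2V_{\mathcal B}}{w\nu}-2w\nu\Big)\ge\frac{wK}{39\nu}\ge\frac K{(78\nu)^2}.\qquad\blacksquare$$

**The base load.** With $b^0=q^0=0$, let

$$b^k=b^{k-1}-q^{k-1}+\sigma^k+\xi^k .\tag{5}$$

This rule uses only past prices and its own randomness. If $\mathcal A$ is the flexible set and $u_{\mathcal A}^0:=0$, then $b^k=\sigma^k+\xi^k-u_{\mathcal A}^{k-1}$. Hence $|b^k|\le3$ and

$$q^k=\sigma^k+\xi^k+\delta^k,\qquad \delta^k=u_{\mathcal A}^k-u_{\mathcal A}^{k-1}.$$

Let $\mathbb P_{\mathcal A}$ be the resulting law of $(\omega,q)$. The next lemma charges information to movement, in the spirit of the lower bound for bandits with switching costs [12].

**Lemma A.2.** For every set $\mathcal A$ and every event $\mathcal E\subseteq\{V_{\mathcal A}\le m\}$,

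$$|\mathbb P_{\mathcal A}(\mathcal E)-\mathbb P_0(\mathcal E)|\le3\sqrt{w_{\mathcal A}m}.$$

*Proof.* Write $w=w_{\mathcal A}$. We may assume $wm<1/9$. Let $\tilde\delta^k=\delta^k$ if the part of $V_{\mathcal A}$ accumulated through day $k$ is at most $m$, and let $\tilde\delta^k=0$ otherwise. Then $\tilde\delta^k$ is a function of $(\omega,q^1,\dots,q^{k-1})$.

We have $|\delta^1|\le w$. For $k\ge2$, $|\delta^k|$ is at most $2w$ and at most the contribution of day $k$ to $V_{\mathcal A}$. On every path, therefore,

$$\sum_k(\tilde\delta^k)^2\le w^2+2wm\le3wm .$$

Condition on $(\omega,\sigma)$. Let $\tilde{\mathbb P}$ have density $\prod_kf(q^k-\sigma^k-\tilde\delta^k)$. On $\mathcal E$ this equals the density of $\mathbb P_{\mathcal A}$. It suffices to bound the total variation distance between $\tilde{\mathbb P}$ and $\mathbb P_0$.

The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and $\int((\sqrt f)')^2=\pi^2/4$. Hence

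$$\phi(\delta):=\int\sqrt{f(x)f(x-\delta)}\,dx=1-\frac12\int\big(\sqrt{f(x)}-\sqrt{f(x-\delta)}\big)^2dx\ge1-\frac{\pi^2\delta^2}8 .$$

Let $\mathbb Q$ be the law whose conditional density on day $k$ is

$$\frac{\sqrt{f(q^k-\sigma^k)\,f(q^k-\sigma^k-\tilde\delta^k)}}{\phi(\tilde\delta^k)}.$$

The Hellinger affinity of $\tilde{\mathbb P}$ and $\mathbb P_0$ is then

$$\Phi=\mathbb E_{\mathbb Q}\prod_k\phi(\tilde\delta^k)\ge1-\frac{3\pi^2wm}8 .$$

Their total variation distance is at most $\sqrt{2(1-\Phi)}\le3\sqrt{wm}$. Averaging over $(\omega,\sigma)$ proves the lemma. $\blacksquare$

**Completion of the proof.** Take $\nu=\lceil2\cdot10^9m^2\rceil$, and choose $c_2$ so that $N\ge78\nu$. It suffices to show $r\ge K/(78\nu)^2$. If $\nu^2>K$, this follows from $r\ge1$.

Otherwise, fix a set $\mathcal A$ of $\lfloor N/(10^5m)\rfloor$ customers. Then $w_{\mathcal A}\nu\ge7800m$ and $3\sqrt{w_{\mathcal A}m}<0.01$. The protocol's guarantee for the flexible set $\mathcal A$ and the base load (5) gives $\mathbb P_{\mathcal A}(V_{\mathcal A}\le m)\ge0.99$. By Lemma A.2, $\mathbb P_0(V_{\mathcal A}\le m)\ge0.98$.

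Take $\mathcal B\subseteq\mathcal A$ from Lemma A.1. Applying Lemma A.2 to $\mathcal B$ gives

$$\mathbb P_{\mathcal B}\big(\Gamma_{\mathcal B}\ge K/(78\nu)^2\big)>0.02 .$$

By (3) and the guarantee for the flexible set $\mathcal B$, we also have $\mathbb P_{\mathcal B}(\Gamma_{\mathcal B}\le r)\ge0.99$. The two events intersect, so $r\ge K/(78\nu)^2$. $\blacksquare$

## Appendix B: Proof of Theorem 3.2

Keep the notation of Appendix A. Take $\nu=\lceil7800m\rceil$ and $N\ge78\nu$. As before, we may assume $\nu^2\le K$.

Fix any $q\in[-2,2]^K$ and any flexible set $\mathcal A$. Since the protocol is deterministic, $b^k=q^k-u_{\mathcal A}^k(q)$ defines a fixed base load with $|b^k|\le3$. By induction on $k$, it produces exactly the prices $q$. Thus $V_{\mathcal A}(q)\le m$ and $\Gamma_{\mathcal A}(q)\le r$ for all such $q$ and $\mathcal A$.

Apply Lemma A.1 to the set of all customers. It gives $\mathcal B$ and $q\in[-2,2]^K$ with $r\ge\Gamma_{\mathcal B}(q)\ge K/(78\nu)^2$. $\blacksquare$

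## Appendix C: Proof of Proposition 4.1

(a) The argument is the additivity of base polytopes of polymatroids [13]. Let $\mathcal U=\{\kappa\in[0,1]^T:\sum_t\kappa(t)\ge1\}$. For $\kappa\in\mathcal U$, let

$$\mathcal Z(\kappa)=\Big\{z:\ 0\le z\le\kappa,\ \sum_tz(t)=1\Big\}.$$

A linear function is maximized over $\mathcal Z(\kappa)$ by filling the slots in decreasing order of their coefficients. The first $l$ slots in this order, forming a set $J$, receive a total of $\min\{1,\sum_{t\in J}\kappa(t)\}$.

The hyperplanes $\sum_{t\in J}\kappa(t)=1$, for $J\subseteq\{1,\dots,T\}$, cut $\mathcal U$ into finitely many polytopes. On each of these cells, the support function of $\mathcal Z(\kappa)$ in any given direction is affine in $\kappa$. Let $\kappa_1,\dots,\kappa_M$ be all vertices of all cells, and put $\mathcal Z_j=\mathcal Z(\kappa_j)$. Write $\kappa=\sum_j\lambda_j\kappa_j$ as a convex combination of the vertices of its cell. Then $\mathcal Z(\kappa)=\sum_j\lambda_j\mathcal Z_j$, because the support functions agree.

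Now let $S'=S_i-\sum_tx_i^{\rm low}(t)\in[0,1]$. If $S'=0$, take all $a_{ij}=0$. Otherwise $\mathcal F_i=x_i^{\rm low}+S'\mathcal Z(\kappa)$, where $\kappa=\min\{1,(x_i^{\rm up}-x_i^{\rm low})/S'\}$ coordinatewise. Take $a_{ij}=S'\lambda_j$.

(b) Hoffman's theorem [14] states that for every matrix $\mathsf A$ there is a constant $H$ such that

$$\operatorname{dist}\big(\chi,\{\chi':\mathsf A\chi'\le\mathsf b\}\big)\le H\|(\mathsf A\chi-\mathsf b)_+\|$$

for all $\chi$ and all $\mathsf b$ for which the set is nonempty. Apply it to the system

$$0\le\chi_j\le w_j\kappa_j,\qquad \sum_t\chi_j(t)=w_j,\qquad \sum_j\chi_j=\sum_jw_jv_j .$$

The system is feasible, and its matrix depends only on $T$. The point $(w_jy_j)_j$ can violate only the last equation, and does so by $\sum_jw_j(y_j-v_j)$. Write the nearest solution as $(w_jv_j')_j$, with $v_j'\in\mathcal Z_j$ arbitrary when $w_j=0$. $\blacksquare$

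## Appendix D: Proof of Proposition 4.2

Fix a coordinate $t$ and suppress it. We have $|g^k|\le1$. The function $U_k$ is convex, and $U_{k-1}(s)=\frac12[U_k(s+1)+U_k(s-1)]$. Bounding $U_k$ by its chord on $[s^{k-1}-1,s^{k-1}+1]$ gives

$$U_k(s^k)\le U_{k-1}(s^{k-1})-g^k(h^k-a).$$

Jensen's inequality gives $U_{n'}\ge\psi$. Hoeffding's inequality gives $\mathbb P(|W_n|>\Lambda)\le2/n^2$, so $U_0(0)\le\eta$. Summing over $k$, with $d=v-a$,

$$\sum_{k\le n'}g^k(h^k-v)\le\eta+d\,s^{n'}-\psi(s^{n'})\le\eta+\Lambda|d|+\frac{d^2}{2\eta}.\tag{6}$$

Return to vectors. The projection satisfies $\langle h^k-z^k,h^k-v\rangle\ge\|h^k-z^k\|^2$ for $v\in\mathcal Z$. Hence

$$\langle p^k,z^k-v\rangle\le\langle p^k,h^k-v\rangle+G\|h^k-z^k\|\le2G\langle g^k,h^k-v\rangle .$$

Summing (6) over the coordinates proves the regret bound.

For the movement, let $\upsilon$ be independent and uniform on $[-1,1]$. In each coordinate,

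$$h^k=a+\mathbb E\,\psi'(s^{k-1}+\upsilon+W_{n-k}).$$

Passing from $k$ to $k+1$ replaces one uniform sign $\varepsilon$ in this expression by $-g^k$. Since $\psi'$ is $\eta$-Lipschitz, the coordinate changes by at most $\eta\,\mathbb E|\varepsilon+g^k|=\eta$. The projection is nonexpansive, so $\|z^{k+1}-z^k\|\le\sqrt T\eta$. $\blacksquare$

## Appendix E: Proof of Theorem 4.3

Every $\mathcal Z_j$ has diameter at most $\sqrt2$. The epochs satisfy $n_L\le2K$ and $L\le1+\log_2(K/r)\le C\mu$.

**Step 1: The tests.** Fix a type $j$. During its test, the increments of $Y_j-w_jI_j$ are $\langle p^k-w_j\zeta_j^k,\zeta_j^k\rangle$. Condition on the past, on $D^k$, and on the other types' draws for day $k$. Then $\zeta_j^k$ has mean zero, and $p^k-w_j\zeta_j^k$ is fixed. This vector is the price that would result from $y_j^k=z_j^k$, so its norm is at most $G$. Thus $Y_j-w_jI_j$ is a martingale whose squared increments sum to at most $G^2I_j$.

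For $u\ge1$, stop this martingale when $I_j$ first reaches $u$, or when the test or the horizon ends. At that time $I_j\le u+2\le3u$. By Doob's inequality, the stopped martingale ever exceeds $\lambda$ in absolute value with probability at most $3G^2u/\lambda^2$.

Apply this with $u=\mu^2$ and $\lambda=\theta\mu$. Apply it also with $\lambda=\theta\sqrt{(u/2)\log K}$ for each $u\in\{1,2,4,\dots\}$ with $u\le4K$. There are at most $5\log K$ such $u$. Over all types, the total failure probability is at most $33MG^2/\theta^2<0.01$.

The least such power of two exceeding $I_j$ is at most $2(1+I_j)$. Therefore, with probability at least $0.99$,

$$|Y_j-w_jI_j|\le\beta(I_j)\quad\text{throughout all tests.}\tag{7}$$

Assume (7) from now on. Let $Y_j$ and $I_j$ denote the final values, and write $\beta_j=\beta(I_j)\ge\theta$. The function $\beta$ is nondecreasing, and one day changes $Y_j$ by at most $\sqrt2G\le\theta$. The stopping rule therefore gives $Y_j\le3\beta_j$. By (7),

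$$w_jI_j\le4\beta_j\le4\theta\mu .\tag{8}$$

It follows that $w_j(1+I_j)\le5\beta_j$, and so

$$w_jY_j\le\frac{15\beta_j^2}{1+I_j}\le15\theta^2\log K.\tag{9}$$

If type $j$ is detected, (7) gives $w_jI_j\ge\beta_j$. Together with (8), this yields $w_j/4\le\underline w_j\le w_j$. If the test ends because $I_j\ge\mu^2$, then (8) gives $w_j\le4\theta/\mu$.

In all three variants we thus have $\underline w_j\le w_j$ at all times. In the variants without tests, $\zeta_j^k=0$ and $Y_j=0$.

**Step 2: Regret.** By Proposition 4.1(a) and convexity, the best fixed EV load per customer is $\frac1N\sum_ix_i^{\rm low}+\sum_jw_jv_j$ for some $v_j\in\mathcal Z_j$. Put $\Delta^k=\sum_jw_j(y_j^k-v_j)$. Let $Q_\ell$ be the sum of $\|\Delta^k\|^2$ over epoch $\ell$. Then

$$R=2\sum_k\langle p^k,\Delta^k\rangle-\sum_{\ell=0}^LQ_\ell .\tag{10}$$

Fix $\ell\ge1$. Apply Proposition 4.1(b) to the anchors $\bar y_j$ and the points $v_j$, and put $d_j=w_j\|\bar y_j-v_j'\|$. The vector $\sum_jw_j(\bar y_j-v_j)$ is the mean of $\Delta^k$ over epoch $\ell-1$. Jensen's inequality and $n_\ell=2n_{\ell-1}$ give

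$$n_\ell\sum_jd_j^2\le2H^2Q_{\ell-1}.\tag{11}$$

Consider one run of (1) for type $j$ in this epoch. Proposition 4.2, the step (2) and $\underline w_j\le w_j$ give

$$\begin{aligned}
w_j\sum_k\langle p^k,z_j^k-v_j'\rangle&\le C_0\Big(1+d_j\sqrt{n_\ell\log n_\ell}+\epsilon n_\ell d_j^2+d_j\sqrt{2n_\ell\rho_\ell}\Big)\\
&\le C_0\Big(1+3\epsilon n_\ell d_j^2+\frac{\log n_\ell+2\rho_\ell}{4\epsilon}\Big).
\end{aligned}$$

Proposition 4.2 holds on every path and for every comparator, so $v_j'$ may depend on hindsight.

Each type has at most two runs in an epoch, and $\Delta^k=\sum_jw_j(z_j^k-v_j')+\sum_jw_j\zeta_j^k$. By (11) and $12C_0H^2\epsilon=1/2$,

$$\sum_{k\in\text{epoch }\ell}\Big\langle p^k,\Delta^k-\sum_jw_j\zeta_j^k\Big\rangle\le\tfrac12Q_{\ell-1}+C(\log K+\rho_\ell).$$

Epoch $0$ contributes at most $Cr$ to (10). Also $\sum_{\ell=1}^L\rho_\ell\le L+Cr$. On substituting in (10), the terms $Q_{\ell-1}$ cancel, and (9) gives

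$$R\le C(r+\log^2K)+2\sum_jw_jY_j\le Cr .$$

**Step 3: Rescheduling.** We have

$$V\le\sqrt T\sum_jw_j\sum_k\|y_j^k-y_j^{k-1}\| .$$

For each type, the days on which an epoch starts or the test has just ended contribute at most $C(L+1)$. Within one run in epoch $\ell$, the path of $z_j^k$ has length at most $\sqrt T\,n_\ell\eta$. By (2),

$$n_\ell\eta\le\sqrt{\frac Kr}\Big(\frac{n_\ell}K\Big)^{1/4},\qquad \underline w_j\,n_\ell\eta\le\frac1\epsilon,\qquad n_\ell\eta^2\le1 .\tag{12}$$

Summing the first bound over the epochs shows that each path $z_j^k$ has total length at most $C\sqrt{K/r}=C\mu^2$. This proves (b). The second bound, with $\underline w_j=w_j$, gives $V\le C(L+1)$. This proves (c).

For (a), let $\gamma>0$ be the least distance between two distinct vertices of the same type. It depends only on $T$. On consecutive test days, $y_j^{k-1}$ and $y_j^k$ are vertices, so

$$\|y_j^k-y_j^{k-1}\|\le\frac{\|y_j^k-y_j^{k-1}\|^2}\gamma\le\frac3\gamma\Big(\|\zeta_j^k\|^2+\|\zeta_j^{k-1}\|^2+\|z_j^k-z_j^{k-1}\|^2\Big).$$

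By the third bound in (12) and by (8), the test of type $j$ contributes at most $C(w_jI_j+L)\le C\mu$ to $V$.

If days remain after the test, there are two cases. A detected type has $w_j\le4\underline w_j$, so by the second bound in (12) it contributes at most $C(L+1)\le C\mu$. An undetected type has $w_j\le4\theta/\mu$ and path length at most $C\mu^2$, so it also contributes at most $C\mu$. Summing over the $M$ types gives $V\le C\mu$ on the event (7). $\blacksquare$

## References

[1] W.-J. Ma, V. Gupta, and U. Topcu, "Distributed charging control of electric vehicles using online learning," arXiv:1507.07123, 2015.

[2] L. Gan, U. Topcu, and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Systems*, vol. 28, 2013.

[3] G. Wang, Y. Wan, T. Yang, and L. Zhang, "Online convex optimization with continuous switching constraint," arXiv:2103.11370, 2021.

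[4] U. Sherman and T. Koren, "Lazy OCO: Online convex optimization on a switching budget," arXiv:2102.03803, 2021.

[5] D. Garber, "Logarithmic regret for online gradient descent beyond strong convexity," in *Proc. AISTATS*, 2019.

[6] M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," arXiv:2006.05910, 2020.

[7] T. M. Cover, "Behavior of sequential predictors of binary sequences," in *Trans. Fourth Prague Conf. on Information Theory*, 1965.

[8] H. B. McMahan and J. Abernethy, "Minimax optimal algorithms for unconstrained linear optimization," in *Proc. NIPS*, 2013.

[9] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," in *Proc. COLT*, 2018.

[10] Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis, "Adversarial tracking control via strongly adaptive online learning with memory," arXiv:2102.01623, 2021.

[11] E. Hazan and S. Kale, "Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization," *J. Machine Learning Research*, vol. 15, 2014.

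[12] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. STOC*, 2014.

[13] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, vol. 49, 1952.
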